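# A Statistical–Computational Gap for Strategy-Aware Contextual Bandits with Three Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris, Podimata and Wu showed that manipulation can be costly for a decision maker with three actions, and proposed Stackelberg regret as a more attainable goal than competing with truthful agents. We show that this goal meets a computational barrier. We use their model (linear rewards, a Euclidean manipulation budget, deterministic policies), with i.i.d. types of bounded density in a fixed dimension $d\ge3$. Agents rank a fixed number of actions strictly, apart from ties at the bottom. Call an algorithm *efficient* if both it and the agents' best responses to it run in polynomial time.

Exponential time suffices for Stackelberg regret $T^{1-\Omega(1)}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient algorithm achieves such a rate, even with three actions, three features and known rewards. For $d\ge5$ and three or more actions, randomized Gap-ETH implies that the best efficient rate is $T/(\log T)^{\Theta(1/d)}$. The barrier disappears when some policy gives every agent the decision maker's best action: an efficient algorithm then has strategic regret $\tilde O(T^{(d+1)/(d+3)})$.

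## 1 Introduction

A lender who publishes a rule for choosing among several loans must expect applicants to adjust their records to it. Harris, Podimata and Wu [1] model this as a linear contextual bandit in which each agent can move its context a distance $\delta$. With two actions, shifting the decision boundary cancels the manipulation, and an explore-first algorithm has regret $\tilde O(T^{2/3})$ against the reward available from truthful agents. With three actions that benchmark can be out of reach.

They leave two questions about this case. Can one obtain low *Stackelberg regret*, which compares with the best policy given that agents manipulate? And does explore-first work when the truthful benchmark is attainable?

We answer both for i.i.d. types of bounded density in fixed dimension $d\ge3$, when agents have no ties except among their least preferred actions.

1. **Polynomial rates of Stackelberg regret are statistically possible but computationally hard.** An exponential-time algorithm has regret $\tilde O(T^{1-2/(d+5)})$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient algorithm has regret $O(T^{1-c})$ for any $c>0$. This is our main result (Theorem 5.5). It holds for the rewards and preferences of the counterexample in [1], after adding a single feature that does not affect rewards.
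2. **Efficient algorithms gain only a power of $\log T$.** We give one with regret $O(T(\log\log T/\log T)^{2/(d-1)})$. For $d\ge5$, randomized Gap-ETH rules out $o(T/(\log T)^{3/(d-3)})$.
3. **The attainable case is easy.** If some policy matches the truthful benchmark, an efficient explore-first algorithm has strategic regret $\tilde O(T^{(d+1)/(d+3)})$. No gap between the rewards of different actions is needed.

## 2 Related Work

**Strategic learning with bandit feedback.** The closest works are [1] and two sequels. The first [2] studies two actions, with $\tilde O(\sqrt T)$ regret for sufficiently diverse stochastic agents. The second [3] characterizes when a perfect multi-action policy exists, and learns one under a reward-gap assumption. Stackelberg regret against linear classifiers is studied in [4]. Trachtenberg and Rosenfeld [5] describe which nonlinear decision regions survive manipulation.

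**Hardness of strategic classification.** Optimal strategic policies are known to be NP-hard to compute in several models [6–9]. To our knowledge, those results make the cost function or the dimension part of the input. Here both are fixed, the rewards are fixed linear functions, and the learner may use any policy class that admits efficient best responses. Only the population varies.

**Techniques.** Drawing a vertex cover instance on a grid and subdividing its edges is standard [10]. So is wiring a graph through a higher-dimensional cube [11]. Covering points by *given* unit balls in $\mathbb R^3$ is hard [12]. Our reduction must handle freely placed balls, and every point worth covering must lie in one fixed convex wedge. The upper bounds use Kneser's volume inequality [13], an approximation in the spirit of Dudley [14], and Rivest's greedy algorithm for decision lists [15].

## 3 Model and Preliminaries

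Types are drawn i.i.d. from an unknown *population* $P$ on $\mathcal X=[-L,L]^d$, whose density is at most $\bar p$. A *policy* is a Borel map $\pi:\mathbb R^d\to\{1,\dots,n\}$.

> **Interaction protocol.** For $t=1,\dots,T$:
> 1. The decision maker publishes $\pi_t$.
> 2. An agent with private type $x_t\sim P$ presents a context $x'_t\in\mathbb R^d$.
> 3. The decision maker sees $x'_t$, plays $a_t=\pi_t(x'_t)$, and sees its own reward.

**Assumption 3.1** (Linear rewards). *The reward is $\langle\theta_{a_t},x_t\rangle$ plus conditionally centered $1$-sub-Gaussian noise, and $|\langle\theta_a,x\rangle|\le1$ on $\mathcal X$.*

**Assumption 3.2** (Best response). *Agents have known utilities $r^A(1)=\dots=r^A(n_0)<r^A(n_0+1)<\dots<r^A(n)$, where $1\le n_0<n$. An agent of type $x$ maximizes its utility over contexts within Euclidean distance $\delta$ of $x$. It stays at $x$ if that is optimal.*

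We rescale so that $\delta=1$. The parameters $d\ge3$, $n$, $L$ and $\bar p$ are fixed. Positive constants $c,C$, and the degrees of polynomials, may depend on them.

**Definition 3.3** (Regret). *Let $a_\pi(x)$ be the action that type $x$ obtains from $\pi$, and put*
$$\mathrm{Loss}(\pi)=\mathbb E\Big[\max_a\langle\theta_a,x\rangle-\langle\theta_{a_\pi(x)},x\rangle\Big],\qquad \mathrm{Loss}^*=\inf_\pi\mathrm{Loss}(\pi).$$
*Strategic regret is $\mathbb E\sum_t\mathrm{Loss}(\pi_t)$. Stackelberg regret is strategic regret minus $T\,\mathrm{Loss}^*$. An instance is implementable if some policy has zero loss.*

**Definition 3.4** (Efficiency). *An algorithm is efficient if it runs in time $\mathrm{poly}(T)$ and has a $\mathrm{poly}(T)$-time response procedure. Given the description of $\pi_t$ and a type, this procedure must return a best response for all types outside a set of volume $T^{-2}$. Both may be randomized, and both access real numbers through their binary digits.*

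Our upper bounds hold however agents choose among best responses. Our lower bounds hold even if agents use the algorithm's own response procedure.

*Randomized ETH* [16] says that, for some $c>0$, no randomized $O(2^{cm})$-time algorithm decides satisfiability of 3-CNF formulas with $m$ clauses. *Randomized Gap-ETH* [17] says that this remains true, for some $\gamma>0$, when every assignment to a no-instance violates at least $\gamma m$ clauses.

## 4 Sublinear regret for any number of actions

The *level* of type $x$ is $\lambda_\pi(x)=\max\{n_0,a_\pi(x)\}$. Agents at level $n_0$ do not move, so the decision maker can choose freely among the bottom actions for them. Accordingly, put
$$u_{n_0}(x)=\max_{a\le n_0}\langle\theta_a,x\rangle,\qquad u_j(x)=\langle\theta_j,x\rangle\quad(j>n_0).$$
Define $\hat u_j$ in the same way from estimates $\hat\theta_a$.

A *menu* $\mu=(S_j)_{j>n_0}$ is a tuple of finite sets of contexts. It gives a listed context the largest $j$ that lists it. It gives any other context the bottom action with the best estimated reward. An agent can best respond by scanning the lists.

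**Proposition 4.1.** *For every small $\epsilon>0$ there is an explicit family $\mathcal M_\epsilon$ of menus with*
$$\log|\mathcal M_\epsilon|\le C\epsilon^{-(d-1)/2}\log(1/\epsilon),$$
*together with sets $E_\mu$ of volume at most $C\epsilon$, such that the following holds. For every policy $\pi$, some $\mu\in\mathcal M_\epsilon$ satisfies $\lambda_\pi=\lambda_\mu$ on $\mathcal X\setminus E_\mu$.*

> **Algorithm 1: Explore-first with menus.** Parameters: $N$, $\epsilon$, and $\eta=(\log T)/\sqrt N$.
>
> Play each constant policy for $N$ rounds and compute least-squares estimates $\hat\theta_a$. Play a constant policy for $N$ more rounds to obtain a *sample* of types. Then commit to a menu using one of two rules.
>
> **Search.** Choose $\mu\in\mathcal M_\epsilon$ to maximize the sample mean of $\hat u_{\lambda_\mu(x)}(x)$.
>
> **Greedy.** Call level $j$ *acceptable* for $x$ if $\hat u_j(x)\ge\max_a\langle\hat\theta_a,x\rangle-2\eta$. Process $j=n,\dots,n_0+1$ in order. Put a point $z$ of the grid $T^{-2}\mathbb Z^d\cap[-L-2,L+2]^d$ in $S_j$ if level $j$ is acceptable for every sampled type that can reach $z$ but cannot reach $\bigcup_{i>j}S_i$.

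**Theorem 4.2.** *With the Search rule and suitable parameters, Algorithm 1 achieves either of the following on every instance of Section 3:*

*(a) Stackelberg regret $\tilde O(T^{1-2/(d+5)})$, in time exponential in $T$;*

*(b) Stackelberg regret $O\big(T(\log\log T/\log T)^{2/(d-1)}\big)$, efficiently.*

**Theorem 4.3.** *With the Greedy rule and $N=\lceil T^{(d+1)/(d+3)}\rceil$, Algorithm 1 is efficient. On every implementable instance of Section 3 its strategic regret is $\tilde O(T^{(d+1)/(d+3)})$.*

The proofs are in Appendix A.

**Remark 4.4.** Definition 3.4 has to restrict the agents' computation, because the decision maker could otherwise delegate the search to them. It could offer action $n$ exactly at contexts whose first coordinate encodes, in its fractional digits, a menu of $\mathcal M_\epsilon$ with sample value at least $V$, and offer action 1 elsewhere. Any best response then reveals such a menu if one exists. Binary search on $V$ carries out the Search rule to accuracy $1/T$ in $O(\log T)$ rounds. Delegating computation to agents also appears in [18].

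## 5 Nearly linear Stackelberg regret for efficient algorithms

In this section $L=5$, $\bar p=1$, $n=3$, $r^A(3)>r^A(2)\ge r^A(1)$, and
$$\theta_1=\tfrac1{10}(1,\tfrac12,0,\dots,0),\qquad\theta_2=\tfrac1{10}(-1,\tfrac12,0,\dots,0),\qquad\theta_3=\tfrac1{10}(0,1,0,\dots,0).$$
These are the vectors of [1, Theorem 5.1], rescaled, renumbered and padded with zeros. The results extend to $n>3$ by adding copies of action 1 at the bottom of the ranking.

We first treat the offline problem. Let $\mathrm{vc}(G)$ be the size of a minimum vertex cover of $G$.

**Theorem 5.1.** *Let $G$ have $m\ge2$ vertices and maximum degree at most 3. In either case below, one can compute in polynomial time a number $w>0$, an integer $q$, and a sampler for a population of density at most 1, such that*
$$\mathrm{Loss}^*=w\,(\mathrm{vc}(G)+q).$$

*(a) If $d\ge3$ and $G$ is planar, then $w\ge m^{-C}$.*

*(b) If $d\ge5$ and $G$ is arbitrary, then $w\ge c\,m^{-d/(d-3)}$.*

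*Proof Sketch.* The types that obtain action 3 form a union of unit balls. A background population confines the useful centers to two affine subspaces, which we call rails. Vertices are positions on the rails, and using one admits a small cluster of unprofitable types. Each edge is a cluster of profitable types, reachable only from near its endpoints. When $d=3$ the rails are lines, and a line by itself supports only paths. Tilting the two lines slightly lets profitable types link them at two different offsets, which is enough to hold a planar grid.

*Proof.* Write $x=(s,y,v)$ with $v\in\mathbb R^k$ and $k=d-2$. The advantage of action 3 over the better of the other two is
$$g(x)=\tfrac1{10}\,(y/2-|s|).$$
A type loses at least $|g|$ if it has $g<0$ and obtains action 3, or if it has $g>0$ and does not.

**Rails and drawings.** Let $b=0.05$ and $\alpha=\sqrt{1-b^2}$. Let $h_0$ be a sufficiently small constant. Given a scale $0<h\le h_0$ and a tilt $\phi\ge0$ with $\phi^2\le h_0h$, the *rails* $\Lambda_\pm$ are the images of
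$$z_\pm(t)=(\pm\alpha,\ 0.1\pm\phi t_1,\ t),\qquad t\in\mathbb R^k.$$
A *drawing* is a graph of maximum degree at most 3 whose vertices are points $z_\pm(t)$ with $t\in[0,1]^k$, pairwise at least $h$ apart. Each edge must be of one of two kinds:

- A *short* edge joins two points of the same rail at distance at most $1.06h$.
- A *cross* edge joins $z_+(t)$ to $z_-(t')$, where $t-t'=\pm2b\phi e_1$.

**Lemma 5.2.** *In polynomial time one can construct a drawing $H$ obtained from $G$ by subdividing each edge an even number of times. In case (a), $h\ge m^{-C}$. In case (b), $h\ge c\,m^{-1/(d-3)}$ and there are no cross edges.*

Subdividing an edge twice raises the vertex cover number by exactly one. Hence $\mathrm{vc}(H)=\mathrm{vc}(G)+q$, where $q=(|V(H)|-m)/2$.

**The population.** Relative to the rail $\Lambda_\pm$, describe a point $x$ by its orthogonal projection $\bar x$ and its normal coordinates $\xi\in\mathbb R^2$. We take these in the orthonormal basis
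$$\pm e_s,\qquad (e_y\mp\phi e_{v_1})/\sqrt{1+\phi^2},$$
so the first coordinate points away from the other rail. Put $\beta=1/200$. Say that $x$ is *$\varrho$-attached* to a point $z$ of the rail if
$$\|\bar x-z\|\le\beta h\qquad\text{and}\qquad\big|1-\|\xi\|^2-\varrho h^2\big|\le\beta h^2 .$$

Each vertex and edge of $H$ receives a *cluster*:

- For a vertex, take the points $0.8$-attached to it with $\xi_1\ge0.9$.
- For a short edge, take the points $0.35$-attached to its midpoint with $\xi_1<0$ and $0.07\le\xi_2\le0.09$.
- For a cross edge, take a ball of radius $ch^2$ whose points are $0.35$-attached to both endpoints and have $(s,y)=(0,0.1\pm b)+O(\phi+h^2)$. Appendix B.2 constructs this ball.

Up to errors $O(\phi+h^2)$, a short-edge cluster has $y\in[0.17,0.19]$ and $|s|\in[0.0012,0.003]$, on the side of its own rail. Its distance from the other rail therefore exceeds $1.002$. All edge clusters have $g\ge c$ and $0<y\le0.2$, and all vertex clusters have $g\le-c$.

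Vertex and short-edge clusters have volume of order $h^2h^k=h^d$. Cross-edge clusters have volume of order $h^{2d}$. Set $w=c_0h^{2d}$ in case (a) and $w=c_0h^d$ in case (b), where $c_0$ is a small constant.

Give each cluster $K$ the density $w/(|g|\operatorname{vol}K)$, so that $|g|$ integrates to exactly $w$ against it. Clusters have bounded overlap. For small $c_0$, their total density $f$ is thus at most $1/(2\operatorname{vol}\mathcal X)$. Spread the remaining mass uniformly over the *background*
$$\{x\in\mathcal X:\ g(x)<0,\ \operatorname{dist}(x,\Lambda_+\cup\Lambda_-)>1\}.$$
The background is disjoint from the clusters, and its density lies between $1/(2\operatorname{vol}\mathcal X)$ and 1.

To sample, draw $x$ uniformly from $\mathcal X$ and keep it with probability $f(x)\operatorname{vol}\mathcal X$. If it is not kept, draw from the background by rejection. This produces any requested number of digits in polynomial time, with exponentially small error in total variation.

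**The optimal loss.** Call a context $z$ with $\pi(z)=3$ an *offer*. It *touches* a set if the closed unit ball about $z$ meets the set, and *covers* the set if the ball contains it. An offer is *seated* if it is within $\beta h^2$ of a rail, and *stray* otherwise.

**Lemma 5.3.** *(i) An offer located at a vertex covers the clusters of that vertex and of its edges. It touches no other vertex cluster and no background type. (ii) A seated offer that touches an edge cluster covers the cluster of an endpoint of that edge.*

**Lemma 5.4.** *If stray offers touch $J$ edge clusters, then the background contributes at least $c_1h^dJ$ to the loss. The constant $c_1>0$ does not depend on $c_0$.*

For the upper bound, place offers at a minimum vertex cover of $H$. If agents are indifferent between actions 1 and 2, give every other context the better of the two. Otherwise give it action 2 when $s\le-1$ and action 1 when $s>-1$. Either way, almost every type that reaches no offer obtains the better of actions 1 and 2. By Lemma 5.3(i), the loss is $w\,\mathrm{vc}(H)$.

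For the lower bound, take $c_0\le c_1$ and consider any policy. Let $W$ be the set of vertices whose clusters are covered. Let $J_0$ count the edge clusters touched by no offer, and let $J$ count those touched by a stray offer. By Lemma 5.4, the loss is at least $w(|W|+J_0+J)$. By Lemma 5.3(ii), every other edge has an endpoint in $W$. Adding one endpoint of each of the $J_0+J$ exceptional edges turns $W$ into a vertex cover. So the loss is at least $w\,\mathrm{vc}(H)$. $\square$

The lemmas are proved in Appendix B. We can now state the main result.

**Theorem 5.5.** *Fix $d\ge3$ and the rewards and preferences of this section. Let $R(T)$ be the worst-case Stackelberg regret of an efficient algorithm over populations of density at most 1. The algorithm may know the rewards and may see the true type after every round.*

*(i) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, $R(T)$ is not $O(T^{1-c})$ for any $c>0$.*

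*(ii) Under randomized ETH, $R(T)$ is not $O(T/(\log T)^{C_d})$, for a constant $C_d$ depending only on $d$.*

*(iii) Under randomized Gap-ETH, if $d\ge5$ then $R(T)$ is not $o(T/(\log T)^{3/(d-3)})$.*

*Proof.* Run the algorithm on the population of Theorem 5.1, with zero noise. The sampler and the response procedure simulate this interaction in time $\mathrm{poly}(m,T)$, with failure probability $O(1/T)$. Compute
$$Z=\frac1T\sum_t\Big(\max_a\langle\theta_a,x_t\rangle-\langle\theta_{a_t},x_t\rangle\Big).$$
The $t$-th summand lies in $[0,2]$ and has conditional mean $\mathrm{Loss}(\pi_t)\ge\mathrm{Loss}^*$. Hence $\mathbb E|Z-\mathrm{Loss}^*|\le R(T)/T+2/\sqrt T$. By Markov's inequality, with probability $0.9-O(1/T)$,
$$\big|Z/w-q-\mathrm{vc}(G)\big|\le\frac{10}{w}\Big(\frac{R(T)}T+\frac2{\sqrt T}\Big).\tag{1}$$

(i) Vertex cover is NP-hard on planar graphs of maximum degree 3 [19]. Use Theorem 5.1(a). If $R(T)=O(T^{1-c})$, some $T=\mathrm{poly}(m)$ makes the right side of (1) less than $1/2$. Rounding then recovers $\mathrm{vc}(G)$.

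(ii) Starting from a formula with $M$ clauses, the same reduction has $w\ge M^{-C}$. Suppose that $R(T)=O(T/(\log T)^{2C+1})$, and take $T=2^{\lceil\sqrt M\rceil}$. The right side of (1) tends to zero, so satisfiability is decided in time $2^{O(\sqrt M)}$.

(iii) The reductions of [20] turn a formula with $M$ clauses into a bounded-degree graph with $O(M)$ vertices. They turn a constant fraction of violated clauses into an additive gap $\Omega(M)$ in vertex cover. To reach degree 3, repeatedly replace a vertex by a three-vertex path and divide its edges between the two ends. Each replacement raises the vertex cover number by exactly one, and $O(M)$ replacements suffice.

Now use Theorem 5.1(b) with $T=2^{\lceil\kappa M\rceil}$, for any fixed $\kappa>0$. If $R(T)=o(T/(\log T)^{3/(d-3)})$, the right side of (1) is
$$o\big(M^{d/(d-3)}M^{-3/(d-3)}\big)=o(M).$$
This decides the gap problem in time $2^{O(\kappa M)}$. Since $\kappa$ is arbitrary, Gap-ETH fails. $\square$

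## 6 Conclusions and future research

A third action affects computation as well as attainable reward. For bounded-density populations in fixed dimension $d\ge3$, efficient learning at a polynomial rate is possible whenever the truthful benchmark is attainable. Without that promise it is impossible against the Stackelberg benchmark, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Three questions remain. Our exponents of $\log T$, namely $2/(d-1)$ and $3/(d-3)$, agree in order but do not match. The complexity of the case $d=2$ is not settled here. Finally, an efficient algorithm might still compete with a constant multiple of $\mathrm{Loss}^*$ at a polynomial rate. We have not tried to optimize the polynomial rates in Section 4.

## A Proofs from Section 4

Let $\mathcal Z=[-L-2,L+2]^d$ and $\rho_A(x)=\operatorname{dist}(x,A)$.

### A.1 Proof of Proposition 4.1

**Lemma A.1** (Kneser). *For nonempty $A\subseteq\mathcal Z$ and $\epsilon\le1/2$, the set $\{|\rho_A-1|\le\epsilon\}$ has volume at most $C\epsilon$.*

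*Proof.* For finite $A$, each Voronoi cell is star-shaped about its site. Scaling within each cell gives
$$\operatorname{vol}\{\rho_A<r'\}\le(r'/r)^d\operatorname{vol}\{\rho_A<r\}\qquad(r<r').$$
Exhausting a countable dense subset extends this to every $A$. Take $r=1-\epsilon$ and $r'=1+2\epsilon$. $\square$

In particular $\{\rho_A=1\}$ is null, so levels are Lebesgue measurable.

**Lemma A.2.** *For small $\epsilon$, every nonempty compact $A\subseteq\mathcal Z$ has a subset $S$ with $|S|\le C\epsilon^{-(d-1)/2}$ such that $\rho_A(x)\le1$ implies $\rho_S(x)\le1+\epsilon$.*

*Proof.* Start with a $1/2$-net of $A$, which has constant size. While some $x_j$ with $\rho_A(x_j)\le1$ is farther than $1+\epsilon$ from the current set, add a point $z_j\in A$ nearest to $x_j$. Because of the initial net, $\|x_j-z_j\|>1/2$.

The function
$$\psi_j(x)=\|x-z_j\|^2-\rho_A(x)^2=\max_{z\in A}\big(\|x-z_j\|^2-\|x-z\|^2\big)$$
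is nonnegative and convex. It vanishes at $x_j$ and is at most $\epsilon$ on the ball of radius $\sqrt\epsilon$ about $z_j$. So it is at most $\epsilon$ on the convex hull $K_j$ of that ball and $x_j$.

For $i<j$, the function $\psi_i-\psi_j$ is affine. It is at least $2\epsilon$ at $x_j$ and at least $-\epsilon$ on $K_j$. Hence it is at least $\epsilon/2$ on $K'_j=(x_j+K_j)/2\subseteq K_j$.

A point in four of the sets $K'_j$ would give four numbers in $[0,\epsilon]$ spaced at least $\epsilon/2$ apart, which is impossible. These sets lie in a bounded region, and each has volume at least $c\epsilon^{(d-1)/2}$. This bounds their number. $\square$

Let $\mathcal M_\epsilon$ consist of all menus whose lists have at most $C\epsilon^{-(d-1)/2}$ points of $\epsilon\mathbb Z^d\cap\mathcal Z$. Given $\pi$ and $j>n_0$, let $A_j$ be the closure of $\pi^{-1}(j)\cap[-L-1,L+1]^d$. Apply Lemma A.2 to $A_j$ and round to the grid to obtain $S_j$. If $A_j$ is empty, take $S_j$ empty. Put
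$$E_\mu=\bigcup_j\{|\rho_{S_j}-1|\le(1+\sqrt d)\epsilon\}.$$
Outside $E_\mu$, the distances $\rho_{A_j}$ and $\rho_{S_j}$ are both below 1 or both above 1, so the levels agree. Lemma A.1 bounds the volume of $E_\mu$. $\square$

### A.2 Proofs of Theorems 4.2 and 4.3

Agents are truthful under constant policies. For each unit vector $e$, the density bound gives $P(|\langle e,x\rangle|\le r)\le Cr$, and therefore $\mathbb E[xx^\top]\succeq cI$.

With probability $1-O(1/T)$, Hoeffding's inequality shows that every design matrix is at least $cNI/2$. With the same probability, Azuma's inequality bounds each noise-weighted sum of types by $C\sqrt{N\log T}$. For our choices of $N$ and large $T$, it follows that
$$|\langle\hat\theta_a-\theta_a,x\rangle|\le\eta\qquad\text{for all }a\text{ and all }x\in\mathcal X.$$
Condition on such estimates. The sample is independent of them. Events of probability $O(1/T)$ cost $O(1)$ regret. By the density bound, so does truncating real numbers to $T$ digits.

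*Proof of Theorem 4.2.* A policy $\pi$ earns at most $\mathbb E\,u_{\lambda_\pi}$, and a menu $\mu$ earns at least $\mathbb E\,u_{\lambda_\mu}-2\eta$. By Proposition 4.1, some $\mu\in\mathcal M_\epsilon$ has $\mathbb E\,u_{\lambda_\mu}$ at least the optimal reward minus $C\epsilon$. Hoeffding's inequality and a union bound then give regret at most
$$CN+CT\Big(\epsilon+\eta+\sqrt{\log(T|\mathcal M_\epsilon|)/N}\Big).$$
The running time is $|\mathcal M_\epsilon|\,\mathrm{poly}(T)$.

For (a), take $\epsilon=T^{-2/(d+5)}$ and $N=\lceil T^{(d+3)/(d+5)}\rceil$. For (b), take $\epsilon=(\log\log T/\log T)^{2/(d-1)}$ and $N=\lceil T^{2/3}\rceil$, so that $|\mathcal M_\epsilon|\le\mathrm{poly}(T)$. $\square$

*Proof of Theorem 4.3.* The grid has polynomial size, so the algorithm is efficient.

Take a zero-loss policy and round its sets $A_j$ from Appendix A.1 to the grid, obtaining a menu $(S_j^\circ)$. By Lemma A.1, with probability $1-O(N/T^2)$ rounding changes the level of no sampled type. Every sampled type then has an acceptable level under $(S_j^\circ)$.

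We claim that $S_j^\circ\subseteq S_j$, by downward induction on $j$. Suppose that a sampled type reaches $z\in S_j^\circ$ but no $S_i$ with $i>j$. By induction it reaches no $S_i^\circ$ with $i>j$, so its level under $(S_i^\circ)$ is $j$. Thus $j$ is acceptable for it, which proves $z\in S_j$.

The output $\hat\pi$ therefore gives every sampled type an acceptable level. Above level $n_0$ this holds by construction. A type at level $n_0$ also has level $n_0$ under $(S_j^\circ)$, by the claim.

Let $F_\pi$ be the set of types whose level under $\pi$ is unacceptable. By a union bound, with probability $1-1/T$, every set $F_\mu\setminus E_\mu$ with $\mu\in\mathcal M_\epsilon$ that contains no sampled type has mass at most $\log(T|\mathcal M_\epsilon|)/N$. For the menu $\mu$ approximating $\hat\pi$ in Proposition 4.1,
$$F_\mu\setminus E_\mu\subseteq F_{\hat\pi}\subseteq F_\mu\cup E_\mu.$$
An acceptable level loses at most $4\eta$, so
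$$\mathrm{Loss}(\hat\pi)\le4\eta+C\epsilon+2\log(T|\mathcal M_\epsilon|)/N.$$
Take $\epsilon=T^{-2/(d+3)}$. Since $d\ge3$, the right side is $\tilde O(\epsilon)$. Adding the exploration cost $CN$ completes the proof. $\square$

## B Proofs from Section 5

### B.1 Proof of Lemma 5.2

**Case (a).** A planar graph of maximum degree 3 can be embedded in polynomial time in a grid $\{0,\dots,\ell-1\}^2$ with $\ell=\mathrm{poly}(m)$, with its edges as internally disjoint grid paths [21]. After scaling by 4 and adding unit detours, we may assume that every path has a horizontal step.

Put $h=c\ell^{-2}$ and $\phi=21h\ell/(2b)$. For small $c$, we have $h\le h_0$ and $\phi^2\le h_0h$. Send the grid point $(i,j)$ to the parameter
$$t=21h(i+j\ell)\,e_1\in[0,1]^k,$$
on $\Lambda_+$ for even $j$ and on $\Lambda_-$ for odd $j$.

Each vertical step becomes one cross edge. Divide each horizontal step into 21 equal short edges. If a path then has an even number of edges, divide one of its horizontal steps into 20 instead. Short edges have length between $h$ and $1.05h\sqrt{1+\phi^2}\le1.06h$. Different rows occupy parameter intervals at least $21h$ apart, so all vertices are $h$-separated.

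**Case (b).** Here $k\ge3$. Choose a multiple $\ell$ of 6 with $\ell^{k-1}\ge3m$ and $\ell=O(m^{1/(k-1)})$. Regard the half-edges of $G$ as tokens on $\{1,\dots,\ell\}^{k-1}$. Initially, each vertex has three consecutive sites of its own, which hold its tokens. Finally, the two tokens of each edge are to occupy two consecutive sites.

Any permutation of this grid is a product of $O(\ell)$ rounds of disjoint swaps of neighbors, computable in polynomial time [22]. Scale the grid by 3 and use the $k$-th coordinate as time, with three units per round. Each token traces a path.

Consider a swap along $e_i$ in a round that starts at time $\tau$, and fix another spatial direction $e_j$. One token crosses directly at time $\tau+1$. The other steps by $e_j$ at time $\tau$, crosses at time $\tau+1$, and steps back at time $\tau+2$. These two paths are disjoint. They stay within $\ell_\infty$-distance 1 of their two sites, so they also avoid all other paths.

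Join the tokens of each vertex below the first layer, and the tokens of each edge above the last. This embeds $G$ in a $k$-dimensional grid of side $O(\ell)$.

Take $\phi=0$ and $h=c/\ell$, and place this grid on $\Lambda_+$ with unit length $21h$. Divide each step into 21 pieces, using 20 once per path where parity requires it. Since $k-1=d-3$, the scale is as claimed. $\square$

### B.2 Cross-edge clusters and proof of Lemma 5.3

Let $D_\pm$ be the closed unit discs in the $(s,y)$-plane centered at $(\pm\alpha,0.1)$. Their boundary circles cross transversally at $(0,0.1+b)$ and $(0,0.1-b)$.

For $x=(s,y,v)$,
$$\operatorname{dist}(x,\Lambda_\pm)^2=(s\mp\alpha)^2+\frac{(y-0.1\mp\phi v_1)^2}{1+\phi^2}.$$
The projection of $x$ on $\Lambda_\pm$ has parameter
$$\Big(\frac{v_1\pm\phi(y-0.1)}{1+\phi^2},\ v_2,\dots,v_k\Big).$$

Consider a cross edge with $t-t'=2\sigma b\phi e_1$, where $\sigma\in\{-1,1\}$, and fix $v=(t+t')/2$. By transversality and the implicit function theorem, both squared distances equal $1-0.35h^2$ at some point with
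$$(s,y)=(0,\ 0.1+\sigma b)+O(\phi+h^2).$$
The projections of this point have parameters $t$ and $t'$, up to an error $O(\phi^2+\phi h^2)=O(h_0h)$. For small $h_0$, the ball of radius $ch^2$ about it is attached to both endpoints, as required.

*Proof of Lemma 5.3.* Let $x$ be $\varrho$-attached to $z$, with $\varrho\in\{0.35,0.8\}$. Let $z'$ be within $\beta h^2$ of the same rail. Then
$$\Big|1-\|x-z'\|^2-\big(\varrho h^2-\|\bar x-\bar z'\|^2\big)\Big|\le4\beta h^2.$$
Since $\|\bar x-z\|\le\beta h$ and $\beta=1/200$, we obtain
$$\begin{aligned}\|\bar z'-z\|^2\le(\varrho-0.05)h^2&\ \Longrightarrow\ \|x-z'\|<1,\\ \|\bar z'-z\|^2\ge(\varrho+0.05)h^2&\ \Longrightarrow\ \|x-z'\|>1.\end{aligned}\tag{2}$$

(i) A vertex has squared distance at most $(0.53h)^2<0.30h^2$ from the midpoint of each of its short edges. It has squared distance at least $h^2>0.85h^2$ from every other vertex. Its own cluster and its cross-edge clusters are attached to the vertex itself. Now apply (2). Vertex clusters of the other rail, and the background, are out of reach by construction.

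(ii) Short-edge clusters of the other rail are out of reach. If $z'$ touches a cross-edge cluster, (2) puts $\bar z'$ within squared distance $0.40h^2$ of an endpoint. If it touches a short-edge cluster, the same bound holds for the midpoint. The nearer endpoint is then within squared distance $(0.40+0.53^2)h^2<0.75h^2$. In both cases, (2) shows that $z'$ covers that endpoint's cluster. $\square$

### B.3 Proof of Lemma 5.4

**Lemma B.1.** *Every closed unit disc other than $D_\pm$ whose center has $y\le1.2$ meets the open set $\mathcal N=\{|s|>y/2\}\setminus(D_+\cup D_-)$.*

*Proof.* By symmetry, assume that the center $(s,y)$ has $s\ge0$.

**Case 1:** $s>(y+1)/2$. Both points $(s,y\pm1)$ satisfy the strict inequality defining $\mathcal N$. If neither lies in $\mathcal N$, both lie in $D_+$, because $D_-\cap\{s\ge0\}\subseteq D_+$. They are then the ends of a diameter of $D_+$, so the disc is $D_+$.

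**Case 2:** $s\le(y+1)/2$ and $y\le1/2$. The center lies in the triangle with vertices $(0,-1)$, $(0,0.5)$ and $(0.75,0.5)$. All three are within distance 1 of $(0,-0.1)\in\mathcal N$.

**Case 3:** $s\le(y+1)/2$ and $y\ge1/2$. The center lies in the trapezoid with vertices $(0,0.5)$, $(0.75,0.5)$, $(1.1,1.2)$ and $(0,1.2)$. All four are within distance 1 of $(0.7,1.2)\in\mathcal N$. $\square$

*Proof of Lemma 5.4.* Consider only stray offers that touch an edge cluster. Their balls lie in $\mathcal X$, and their centers have $y\le1.2$.

**An offer far from both rails.** Suppose that one is farther than $10^{-3}$ from both rails. For small $\phi$, its $(s,y)$-coordinates lie in a fixed compact set that excludes the centers of $D_\pm$. By Lemma B.1 and continuity, the integral of $|g|$ over the part of its ball in $\mathcal N\times\mathbb R^k$ is at least a positive constant.

Within $\mathcal X$, the background differs from $\mathcal N\times\mathbb R^k$ in volume $O(\phi)$. So the background loss is at least a positive constant. This suffices, because $J\le Ch^{-k}$.

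**Offers near a rail.** Otherwise each offer $z$ has distance $\rho\in(\beta h^2,10^{-3}]$ from one rail. Let $\bar z$ be its projection and $\zeta$ its normal coordinates, so that $\|\zeta\|=\rho$.

The unit vectors $e\in\mathbb R^2$ satisfying $e_1\ge-0.1$ and $\langle e,\zeta\rangle\ge0.05\rho$ form a set of arc length at least $\arcsin0.1-\arcsin0.05$. For these $e$, consider the points $x$ with normal coordinates $re$, where
$$1<r\le1+\rho/100,\qquad\|\bar x-\bar z\|^2\le\rho/100.$$
They have $|s|\ge0.89$ and $y\le1.2$, so they are background types with $g\le-c$. They can reach $z$, because
$$\|x-z\|^2\le r^2-0.1\rho+\rho^2+\rho/100<1.$$
Their contribution to the loss is therefore at least
$$c\,\rho^{1+k/2}\ \ge\ c\beta\,h^d\,(\sqrt\rho/h)^k.\tag{3}$$

Every edge cluster touched by $z$ is attached to this rail. A touched point $x$ of such a cluster has $\|\bar x-\bar z\|^2\le h^2+2\rho$. Since $h^2<\rho/\beta$, the edge has an endpoint in the ball $Q_z$ of radius $C\sqrt\rho$ about $\bar z$ in the rail, where we take $C\ge1$.

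On each rail, Vitali's covering lemma gives disjoint balls $Q_z$ whose fivefold enlargements cover all the others. Vertices are $h$-separated and have degree at most 3. Each enlargement therefore accounts for at most $C(\sqrt\rho/h)^k$ edges.

The background sets used in (3) are disjoint for the selected offers. On one rail they project into disjoint balls, and for different rails they have opposite signs of $s$. Summing (3) gives a background loss of at least $c_1h^dJ$. $\square$
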